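\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eF}{\overline{\mathbb{F}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\emin}{\mathfrak{e}_{\min}}
\newcommand{\emax}{\mathfrak{e}_{\max}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Universal Representability for\\
Floating-Point Neural Networks with Arbitrary Reduction Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park, Hwang, Lee, and Park showed that a four-layer floating-point neural
network can compute any function on a domain whose points its first layer
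distinguishes. Their theorem holds for every order of summation and asks very
little of the activation function. We give a short, self-contained proof of the
theorem with the same hypotheses and the same depth. The main task is to build
an exact step function out of rounded additions. We do so by moving the
threshold to the top of the floating-point range, where each of its two sides
collapses to a single value. One downward induction then adjusts these two
values, and the bias translates them to their targets without rounding error.
\end{abstract}

\section{Introduction}

The classical theory of expressive power treats a neural network as a function
of real numbers and shows that such functions approximate all continuous ones on
compact sets \cite{cybenko,leshno}. On a computer, a network has finitely many
possible inputs, and each of its operations is rounded. One may then ask for
exact representation in place of approximation.

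Several recent works answer this question. Exact representation was obtained in
\cite{relu} for ReLU and step activations, and in \cite{icml} for general
activations under left-to-right summation. Related results concern interval
semantics \cite{cav}, transformers \cite{transformers}, and gradients computed
by automatic differentiation \cite{autodiff}. The work closest to ours is that
of Park, Hwang, Lee, and Park \cite{source}, whose main theorem allows sums to
be evaluated in an arbitrary prescribed order. We know of no other proof in this
generality.

The difficulty of that theorem is that the activation is controlled at only
three points. Elsewhere it may even return NaN, so the hidden layers have to hit
these points exactly. In \cite{source}, this is arranged through eight lemmas on
transferring tuples of floats by repeated addition. They move one entry of a
pair to zero, enlarge or shrink the other entry, move the pair to its target,
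and combine these maps into a step function. They rest on a further lemma, which
supplies the addends and is proved by splitting the exponent into five ranges
and subdividing each by the mantissa.

\subsection{Contribution}

We reprove the main theorem of \cite{source} (Theorem~\ref{thm:main} below) from
the definition of rounding. The proof is simpler in three places.

The first and main simplification is the step function, for which
Lemmas~\ref{lem:dekker}--\ref{lem:step} replace the eight transfer lemmas. With
the right choice of addends, a float can be carried upward to any position while
all larger floats stay strictly above it. Carrying the threshold to the top of
the range pushes the two sides apart, so no procedure for enlarging a pair is
needed. Nor is one needed for moving a pair to its target. By Dekker's error-free
addition \cite{dekker}, the target is an exact translate of a pair with one
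negligible entry, and the bias performs this translation.

The second simplification is the supply of addends. We take the least weight
whose product with the activation value is large enough, and check that it does
not overshoot (Lemma~\ref{lem:increments}). No mantissa is inspected.

The third is the indicator of a point. We add up tiny penalties for failed tests
and compare the total with zero once, where \cite{source} inserts a step
function after each addition of a test.

The remaining ideas come from \cite{source}, which extends \cite{icml}. These
are the roles of the four layers, the statement of Lemma~\ref{lem:increments},
the generation of outputs one float at a time, and the zero padding in
Lemma~\ref{lem:order}. The two moves in Step~2 of Lemma~\ref{lem:step} adapt
those used there to pass from $(0,x)$ to $(0,x^-)$. Every lemma we use,
including Dekker's, is proved below.

\section{Preliminaries}

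\subsection{Notations}
An interval with a subscript, such as $[a,b]_\F$, is intersected with the set in
the subscript. The indicator function of a set $A$ is $\one_A$. ``Multiple''
always means integer multiple.

\subsection{Floating-Point Arithmetic}
We work in the model of \cite{source}. Fix integers $p,q$ with
$2\le p\le 2^{q-1}-3$, and put $\emax=2^{q-1}-1$, $\emin=1-\emax$, and
\[
\omega=2^{\emin-p},\qquad U=2^{\emax-p},\qquad M=2^{\emax},\qquad \Omega=2M-U.
\]
A \emph{spacing} is a power of two in $[\omega,U]$. The finite floats are
\[
\F=\{ku:\ u\text{ a spacing},\ k\in\mathbb{Z},\ |k|<2^{p+1}\},
\]
that is, the usual normal and subnormal numbers with $p$ mantissa bits and $q$
exponent bits. The least positive one is $\omega$ and the largest is $\Omega$.
Let $\eF=\F\cup\{-\infty,\infty,\mathrm{NaN}\}$. For $x\in\F$, we write $x^-$
and $x^+$ for its lower and upper neighbors, and set
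\[
\ulp(x)=\max\{\omega,\,2^{\lfloor\log_2|x|\rfloor-p}\},\qquad \ulp(0)=\omega.
\]
We call $x$ even or odd according to the parity of the integer $x/\ulp(x)$.

The operations $\oplus,\ominus,\otimes$ round the exact result to the nearest
float, and ties go to the even one. Results of magnitude at least $\Omega+U/2$
become $\pm\infty$. Rounding is nondecreasing and commutes with negation. The
operation $\oplus$ is commutative, and $x\oplus0=x$ for all $x\in\eF$. Sums
written without parentheses are evaluated from left to right.

\subsection{Reduction Order in Floating-Point Summations}
A \emph{reduction order} $\mcS$ prescribes, for each $n$, how $n$ numbers are
added two at a time until one remains. Thus it gives a full binary tree with
leaves labeled $1,\dots,n$. We write $\Sigma(x_1,\dots,x_n;\mcS)$ for the value
at the root when leaf $j$ holds $x_j$ and each internal node applies $\oplus$.
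The trees for different $n$ need not be related.

\subsection{Floating-Point Neural Network under Reduction Order}
An \emph{affine transformation under $\mcS$} is a map $\eF^n\to\eF^m$ each of
whose coordinates has the form
\[
x\mapsto\Sigma(w_1\otimes x_1,\dots,w_n\otimes x_n;\mcS)\oplus\beta,
\qquad w_1,\dots,w_n,\beta\in\F.
\]
Given $\sigma:\eF\to\eF$, an \emph{$L$-layer $\sigma$ network under $\mcS$} is a
composition of $L$ such maps, with $\sigma$ applied coordinatewise between
consecutive ones.

\section{Main Result}

The theorem has two hypotheses, both from \cite{source}. The first says that the
first layer can tell inputs apart.

\begin{definition}[Distinguishability]
A set $\X\subset\F^d$ is \emph{$\sigma$-distinguishable with range $\mathcal{Y}$
under $\mcS$} if every two distinct $x,x'\in\X$ admit an affine transformation
$\phi:\eF^d\to\eF$ under $\mcS$ with $\sigma(\phi(x))\ne\sigma(\phi(x'))$ and
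$\sigma(\phi(\X))\subset\mathcal{Y}$.
\end{definition}

The second provides three usable values of the activation.

\begin{condition}\label{cond}
There are $C_0,C_1,C_2\in\F$, with $|C_i|\le M$ and $|C_i-C_j|\le M$ for all
$i,j$, at which $\sigma$ takes finite values satisfying
\[
\sigma(C_0)=0,\qquad 2^{\emin}\le|\sigma(C_1)|<\tfrac54,\qquad
|\sigma(C_2)|>(2^{-p-2})^+.
\]
\end{condition}

Finiteness of $\sigma(C_2)$ is implicit in \cite{source}, where this value is
expanded into a mantissa and an exponent.\footnote{It cannot be omitted. Take
float32 with left-to-right summation, and let $\sigma$ have only the values $0$,
$2^{\emin}$, and $\infty$. Finite products in the output layer have magnitude at
most $4$, so their sums have magnitude at most $2^{p+3}$. No bias then gives
both of the outputs $0$ and $\Omega$.}

\begin{theorem}[Park, Hwang, Lee, and Park \cite{source}]\label{thm:main}
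Let $\mcS$ be any reduction order, let $\sigma:\eF\to\eF$ satisfy
Condition~\ref{cond}, and let $\X\subset\F^{d_{\rm in}}$ be
$\sigma$-distinguishable with range $[-M,M]_\F$ under $\mcS$. Then every
function $f:\X\to(\F\cup\{-\infty,\infty\})^{d_{\rm out}}$ agrees on $\X$ with a
four-layer $\sigma$ network under $\mcS$.
\end{theorem}

The proof is in Section~\ref{sec:proof}, after the lemmas of
Sections~\ref{sec:floats}--\ref{sec:order}. From now on, $\mcS$, $\sigma$, and
$\X$ are as in the theorem.

\section{Additional notations and definitions for proofs}

We record three immediate consequences of the definitions. For a spacing $u<U$,
let $P_u=2^{p+1}u$. This is an even float, and $M=P_{U/2}$.
\begin{itemize}
\item[(F1)] The two gaps next to $x\in\F$ have length $\ulp(x)$, except that at
$x=\pm P_u$ the gap toward zero has length $u=\ulp(x)/2$. For the purpose of
rounding, the gap beyond $\pm\Omega$ has length $U$.
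\item[(F2)] $P_u\oplus\delta=P_u$ whenever $0\le\delta\le u$.
\item[(F3)] Let $x\in\F$. Every finite float of magnitude at least $|x|$ is a
multiple of $\ulp(x)$. Every multiple of $\ulp(x)$ of magnitude at most $|x|$ is
a float.
\end{itemize}

We will describe the network by left-to-right sums, and convert it to the order
$\mcS$ in Lemma~\ref{lem:order}.

\begin{definition}[Neurons and sums]
Let $\mcH_1$ consist of the finite-valued functions on $\X$ of the form
$\sigma\circ\phi$, where $\phi$ is a scalar affine transformation under $\mcS$.
A \emph{sum over $\mcH_\ell$} is a function
\[
t=(w_1\otimes h_1)\oplus\dots\oplus(w_n\otimes h_n),
\qquad w_j\in\F,\quad h_j\in\mcH_\ell,
\]
where the $h_j$ may repeat. Let $\mcH_{\ell+1}$ consist of the finite-valued
functions $\sigma(t\oplus\beta)$, where $t$ is a sum over $\mcH_\ell$ and
$\beta\in\F$. Members of $\mcH_\ell$ are called \emph{neurons}.
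\end{definition}

Taking zero weights shows that each $\mcH_\ell$ contains the constants
$\sigma(C_0),\sigma(C_1),\sigma(C_2)$. An empty sum is read as a single term of
weight zero.

\section{Technical lemmas on floating-point numbers}\label{sec:floats}

The first lemma shows that constant neurons supply an addend of about the size
of each spacing.

\begin{lemma}\label{lem:increments}
For each spacing $u$, there are $w\in\F$ and $i\in\{1,2\}$ such that
$\gamma_u:=w\otimes\sigma(C_i)$ lies in $(u/2,u]$.
\end{lemma}

\begin{proof}
Let $c=|\sigma(C_1)|$ if $u\le2$, and $c=|\sigma(C_2)|$ if $u>2$. The sign of
$\sigma(C_i)$ can be absorbed into $w$. We have $\Omega\otimes c>u/2$. Indeed,
in the first case $\Omega c\ge M2^{\emin}=2$. In the second,
$c\ge(1+2^{1-p})2^{-p-2}$, so
\[
\Omega c\ge(1-2^{-p-1})(1+2^{1-p})\,U/2\ge(1+2^{-p})\,U/2=(U/2)^+.
\]
Let $w$ be the least positive float with $w\otimes c>u/2$, and suppose that
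$w\otimes c>u$. Since $w^-\otimes c\le u/2$, rounding to nearest gives
\[
\begin{array}{lll}
w^-c\le\omega/2, & wc\ge3\omega/2 & \text{if }u=\omega,\\
w^-c\le3\omega/2, & wc\ge5\omega/2 & \text{if }u=2\omega,\\
w^-c\le5u/8, & wc>u & \text{if }u\ge4\omega,
\end{array}
\]
where the last line uses $3u/4\in\F$. Thus $w>\frac32w^-$, and $w\ge3w^-$ if
$u=\omega$. Consecutive positive floats have ratio at most $3/2$, apart from
$\omega$ and $2\omega$. Hence $w\le\min\{2\omega,u\}$. If $u\le2$, then $c<5/4$
gives $w\otimes c\le w\le u$. If $u>2$, then $wc\le2\omega\Omega<2<u$. Both
contradict $w\otimes c>u$.
\end{proof}

Fix these numbers $\gamma_u$. They increase with $u$, and necessarily
$\gamma_\omega=\omega$ and $\gamma_{2\omega}=2\omega$.

The second lemma is the exactness property behind Dekker's Fast2Sum algorithm
\cite{dekker}, read as a statement about translating pairs.

\begin{lemma}\label{lem:dekker}
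Let $a,b\in\F$ satisfy $|a|\le b$ and $0<b-a\le M$. Then there are
$r,s,\beta\in\F$ with
\[
(a,b)=(r+\beta,\,s+\beta),\qquad 0<s\le M,\qquad s\ominus r=s.
\]
\end{lemma}

\begin{proof}
Put $D=b-a$, $s=b\ominus a$, $r=s-D$, and $\beta=b-s$. Since
$\omega\le D\le M$ and $s-r=D$, only $r,\beta\in\F$ needs proof. If $D\in\F$,
then $r=0$ and $\beta=a$. So assume $D\notin\F$. We use (F3) throughout.

As $D$ is a multiple of $\ulp(a)$, we must have $D>|a|$, and so $s\ge|a|$. Thus
$s$ and $r$ are multiples of $\ulp(a)$. Since $s$ is a nearest float to $D$, we
have $|r|\le|b-D|=|a|$. Hence $r\in\F$.

If $b\ge s$, then $b$ is a multiple of $\ulp(s)$ with
$b=D+a<2D\le2s+\ulp(s)$, so $b\le2s$. If $b<s$, then $2b$ is a float with
$D\le2b$, so $s\le2b$. In both cases $\beta$ is a multiple of
$\ulp(\min\{b,s\})$ and $|\beta|\le\min\{b,s\}$. Hence $\beta\in\F$.
\end{proof}

\section{Technical lemmas on left-to-right addition}

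A \emph{chain} is a map $t\mapsto t\oplus\delta_1\oplus\dots\oplus\delta_n$,
with $n\ge0$, whose \emph{addends} $\delta_j$ are among the numbers
$\pm\gamma_u$. Chains are nondecreasing and closed under composition. For
$x\le y$ in $\F$, the \emph{walk} $W_{x,y}$ is the chain that adds
$\gamma_{\ulp(v)}$ for each $v\in(x,y]_\F$, in increasing order of $v$.

\begin{lemma}\label{lem:walk}
We have $W_{x,y}(x)=y$, and $W_{x,y}(t)>y$ for every float $t>x$.
\end{lemma}

\begin{proof}
By induction and monotonicity, it suffices to check one step. That is, for
$v\in(x,y]_\F$ and $u=\ulp(v)$, we need $v^-\oplus\gamma_u=v$ and
$v\oplus\gamma_u>v$. The inequality holds because $\gamma_u$ exceeds half the
gap above $v$. If $v-v^-=u$, then $v^-+\gamma_u\in(v-u/2,v]$, which rounds to
$v$. Otherwise $v=P_{u/2}$ by (F1), and $v^-+\gamma_u\in(v,v+u/2]$, which rounds
to $v$ by (F2).
\end{proof}

The next lemma is the core of the proof.

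\begin{lemma}\label{lem:step}
Let $\theta\in[-M,M)_\F$, and let $a,b\in\F$ satisfy $0<|b-a|\le M$. Then there
are a sign $\varepsilon\in\{-1,1\}$, a chain $\Gamma$, and $\beta\in\F$ such
that
\[
\Gamma(\varepsilon t)\oplus\beta=
\begin{cases}
a&\text{if }t\in[-M,\theta]_\F,\\
b&\text{if }t\in(\theta,M]_\F.
\end{cases}
\]
\end{lemma}

\begin{proof}
Functions of the form $t\mapsto\Gamma(\varepsilon t)\oplus\beta$ are closed
under negating the input and under negating the output. The former turns
$(\theta,a,b)$ into $(-(\theta^+),b,a)$, and the latter turns it into
$(\theta,-a,-b)$. We may therefore assume $|a|\le b$, and we take
$\varepsilon=1$.

Call $[-M,\theta]_\F$ the lower side and $(\theta,M]_\F$ the upper side. Say
that $(r,s)$ is \emph{reachable} if some chain maps the whole lower side to $r$
and the whole upper side to $s$. Applying a chain to both entries of a reachable
pair gives a reachable pair.

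\smallskip
\noindent\textbf{Step 1: $(0,T)$ is reachable for some finite float $T>M$.}
Let $\gamma=\gamma_{U/2}$. Put $T=M+U$ if $\gamma<U/2$, and $T=M+2U$ if
$\gamma=U/2$. Since $M+2U$ is even, in either case no addend of magnitude at
most $\gamma$ moves $T$. Subtracting $\gamma$ also fixes $-M$, by (F2). However,
it strictly lowers every float in $(-M,T)$. Indeed, the gap below a float in
$(-M,M]$ is at most $U/2<2\gamma$, and when $\gamma=U/2$ the odd float $M+U$ is
sent to $M$ by a tie.

Apply $W_{\theta,M^-}$. By Lemma~\ref{lem:walk}, it maps the lower side into
$[-M,M)$ and the upper side to values at least $M$. Its addends are at most
$U/2$, so it fixes $M$ by (F2). By monotonicity, the whole upper side goes to
$M$. Next add $\gamma_U$ once or twice, so that $M$ goes to $T$. This is the
walk $W_{M^-,T^-}$, so the lower side stays in $[-M,T)$. Now subtract $\gamma$
repeatedly until the whole lower side is at $-M$, and then apply $W_{-M,0}$.
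These last two operations use addends of magnitude at most $\gamma$, so they fix
$T$.

\smallskip
\noindent\textbf{Step 2: $(r,s)$ is reachable whenever $r,s\in\F$, $0<s<T$, and
$s\ominus r=s$.}
We use downward induction on $s$. By Step~1 and the induction hypothesis,
$(0,s')$ is reachable for every $s'\in(s,T]_\F$. Let $u=\ulp(s)=s^+-s$, and note
that $|r|\le u/2$.

Suppose first that $s\oplus\omega=s$. Subtracting $\gamma_u$ from $(0,s^+)$
gives $(-\gamma_u,s)$, where $-u\le-\gamma_u<r$. Apply $W_{-\gamma_u,r}$. It
steps only onto floats of magnitude less than $u$, so each of its addends equals
$\omega$ or is at most $2^{-p}u\le u/4$. None of them moves $s$, and we reach
$(r,s)$.

Otherwise, either $u=\omega$, or $u=2\omega$ and $s$ is odd. In both cases
$\gamma_u=u$, and $s\ominus r=s$ forces $r=0$. Start from $(0,P_u)$, which is
reachable because $s<P_u\le M$. The addends of $W_{0,P_u-s}$ are at most $u$, so
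by (F2) this walk leads to $(P_u-s,P_u)$. Now subtract $u$ a total of
$(P_u-s)/u$ times. All multiples of $u$ in $[0,P_u]$ are floats, so no rounding
occurs, and we reach $(0,s)$.

\smallskip
\noindent\textbf{Step 3: the bias.}
Take $r,s,\beta$ from Lemma~\ref{lem:dekker}. The pair $(r,s)$ is reachable by
Step~2, and $(r\oplus\beta,s\oplus\beta)=(a,b)$.
\end{proof}

\section{Technical lemma on reduction order}\label{sec:order}

All sums in a layer are evaluated along the same tree, so we convert them to the
order $\mcS$ together.

\begin{lemma}\label{lem:order}
Let $t_1,\dots,t_m$ be sums over $\mcH_\ell$, and let
$\beta_1,\dots,\beta_m\in\F$. Then
$(t_1\oplus\beta_1,\dots,t_m\oplus\beta_m)$ agrees on $\X$ with an
$(\ell+1)$-layer $\sigma$ network under $\mcS$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. Concatenate the lists of neurons of $t_1,\dots,t_m$
into one list $h_1,\dots,h_n$. Neurons are finite-valued, so each $t_k$ is a sum
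over this whole list, with weight zero outside its own block.

The tree of $\mcS$ with $2^n$ leaves has a leaf of depth at least $n$. Let
$B_2,B_3,\dots$ be the sibling subtrees met on the way from this leaf to the
root. Put $h_1$ at the leaf, put $h_j$ at one leaf of $B_j$ for $2\le j\le n$,
and put the constant neuron $\sigma(C_0)=0$ at all other leaves. If $h_j$ has
weight $w_j$, then $B_j$ evaluates to $w_j\otimes h_j$ for $j\le n$ and to zero
for $j>n$. The root thus holds
$(w_1\otimes h_1)\oplus\dots\oplus(w_n\otimes h_n)$. Hence one affine
transformation under $\mcS$, applied to these $2^n$ neurons, computes all the
$t_k\oplus\beta_k$.

Finally, the $2^n$ neurons are obtained by applying $\sigma$ to the outputs of
one $\ell$-layer network under $\mcS$. For $\ell=1$, stack their affine
transformations. For $\ell>1$, use the induction hypothesis.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

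Call $A\subset\X$ \emph{available at layer $\ell$} if $\sigma(C_1)\one_A$ and
$\sigma(C_2)\one_A$ both belong to $\mcH_\ell$. By Lemma~\ref{lem:increments},
each $\pm\gamma_u\one_A$ may then be used as a term of a sum over $\mcH_\ell$.
The set $\X$ is available at every layer. So if $t$ is a sum over $\mcH_\ell$,
then so is $\Gamma(\pm t)$ for every chain $\Gamma$. Apply Lemma~\ref{lem:step}
with $(a,b)=(C_i,C_0)$ and with $(a,b)=(C_0,C_i)$, for $i=1,2$, and then apply
$\sigma$. This gives the following rule.
\begin{itemize}
\item[$(*)$] If $t$ is a sum over $\mcH_\ell$ with values in $[-M,M]$ and
$\theta\in[-M,M)_\F$, then the sets $\{t\le\theta\}$ and $\{t>\theta\}$ are
available at layer $\ell+1$.
\end{itemize}

\smallskip
\noindent\textbf{Layers 1 and 2.}
Let $y,z\in\X$ be distinct. Distinguishability gives $h\in\mcH_1$ with values in
$[-M,M]$ and $h(y)\ne h(z)$. Apply $(*)$ with $t=1\otimes h$ and
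$\theta=\min\{h(y),h(z)\}$. One of the two resulting sets contains $y$ but not
$z$. Call it $A_{y,z}$. It is available at layer~2.

\smallskip
\noindent\textbf{Layer 3.}
For $z\in\X$, let $t_z$ be the sum over $\mcH_2$ of the terms
$\omega\one_{A_{y,z}}$, where $y$ runs through the finite set $\X\setminus\{z\}$
in any order. All terms vanish at $z$, while at any other point at least one
equals $\omega$. Moreover $0\le t_z\le M$, since $M\oplus\omega=M$. By $(*)$,
the set $\{z\}=\{t_z\le0\}$ is available at layer~3.

\smallskip
\noindent\textbf{Layer 4.}
Every $v\in\F\cup\{-\infty,\infty\}$ is the value at $0$ of some chain. For
finite $v\ge0$, take $W_{0,v}$. For $v=\infty$, follow $W_{0,\Omega}$ by the
addend $\gamma_U$. For $v<0$, negate the addends used for $-v$.

Fix an output coordinate $k$. For each $z\in\X$, take a chain sending $0$ to
$f(z)_k$, and replace each of its addends $\delta$ by the term
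$\delta\one_{\{z\}}$. Concatenating these blocks gives a sum $g_k$ over
$\mcH_3$. At the input $z$, all terms outside the block of $z$ vanish, so
$g_k(z)=f(z)_k$. By Lemma~\ref{lem:order} with zero biases,
$f=(g_1,\dots,g_{d_{\rm out}})$ agrees on $\X$ with a four-layer $\sigma$
network under $\mcS$. \qed

\end{document}
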